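# Optimal Convex Risks for Bipartite Ranking over Link-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many surrogate risks for bipartite ranking share their Bayes-optimal scorers. We ask which is best when the function class does not contain those scorers. We allow any distribution and any class closed under monotone links. A surrogate is measured by the worst-case ratio between the ranking risk of its minimiser, after passing to the ROC convex hull, and the least ranking risk in the class.

For one minus the AUC, no nonnegative convex loss on a bounded number of examples, whether pointwise, pairwise or listwise, has ratio below $e/2$. The pairwise hinge loss attains this value. For the zero-one $p$-norm push with integer $p\ge2$, every such loss has infinite ratio.

The convex $p$-norm push risk escapes this impossibility. We determine its ratio for every real $p\geq1$ and every nonzero convex margin loss that decreases to zero. The ratio is $e/(p+1)^{1/p}$ for hinge loss, $\pi/((p+1)^{1/p}\ln2)$ for logistic loss, and infinite for exponential loss. Finally, a convex risk that constrains the whole score distribution has ratio one.

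**Keywords:** Bipartite ranking, $p$-norm push, listwise losses, misspecification, approximation ratio

## 1. The problem of choosing a ranking risk

In bipartite ranking one seeks a real-valued scorer that places positive instances above negative ones. Performance is commonly measured by the area under the ROC curve (AUC) or, when the head of the list matters most, by the $p$-norm push (Rudin, 2009). Both criteria are discontinuous, so algorithms minimise a surrogate risk instead.

Menon and Williamson (2014) showed that several such risks have the same Bayes-optimal scorers. For suitable losses, class-probability estimation, pairwise ranking and the exponential $p$-norm push all recover the log-odds up to an affine map. They cautioned that the methods might differ under a restricted function class or a finite sample, and concluded that the effect of the push must be sought there. They also proposed asymmetric pointwise losses as alternatives to it. This leaves two questions. Which risk should one prefer when the model is wrong? And does the push achieve anything that an ordinary loss cannot?

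In this paper, we answer both questions for classes closed under monotone links, in terms of a worst-case approximation ratio. Our main result concerns all nonnegative convex losses on lists of bounded length. For the AUC, their best ratio is exactly $e/2$, attained by the pairwise hinge loss, so longer lists bring no improvement. For the zero-one push with integer $p\ge2$, none has a finite ratio. The hinge and logistic push risks do, and we compute their ratios exactly.

After fixing notation (§2), we define the risks and their ratios (§3). We then find the ratios of pairwise and push risks (§4), and prove the limits on convex list losses (§5). Finally, we compare the resulting approaches to ranking (§6).

## 2. Preliminary definitions

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $v_+=\max(v,0)$. The total mass of a measure $\mu$ is $|\mu|$, and the sum of the entries of an integer tuple $h$ is $|h|$.

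A *problem* $D=(P,Q)$ consists of the distributions of positive and negative instances on a space $\mathcal X$. The base rate is fixed, and is absorbed into the loss where it matters.

### 2.2. Scorers and links

A *scorer* is a measurable $s:\mathcal X\to\mathbb R$. We write $\mathsf S=s(\mathsf X)$ and $\mathsf S'=s(\mathsf X')$ for independent $\mathsf X\sim P$ and $\mathsf X'\sim Q$. The quantile function of $\mathsf S$ is $q_s(u)=\inf\{v:\Pr[\mathsf S\le v]\ge u\}$. A *link* is any nondecreasing $f:\mathbb R\to\mathbb R$.

**Definition 1** *A nonempty class $\mathcal S$ of scorers is* link-closed *if $f\circ s\in\mathcal S$ for every $s\in\mathcal S$ and every link $f$.*

Such a class restricts the available rankings, but leaves the scale of the scores free. Examples are single-index models $x\mapsto f(\langle\theta,x\rangle)$, regression trees of bounded size, and any model followed by a learned monotone output map.

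### 2.3. Ranks and ROC hulls

Let $r_s(v,\xi)=\Pr[\mathsf S<v]+\xi\Pr[\mathsf S=v]$. For independent $\xi,\xi'$ uniform on $[0,1]$, put
$$\mathsf U=r_s(\mathsf S,\xi),\qquad \mathsf U'=r_s(\mathsf S',\xi').$$
Then $\mathsf U$ is uniform. The variable $\mathsf U'$ is the fraction of positives ranked below a random negative, with ties broken at random.

The distribution function $K_s$ of $\mathsf U'$ is a reflection of the ROC curve. Its least concave majorant $\bar K_s$ on $[0,1]$ corresponds to the ROC convex hull. It is the distribution function of a variable $\bar{\mathsf U}$ with a possible atom at $0$ and a nonincreasing density on $(0,1)$.

For finite support, the graph of $K_s$ is a polygon with one edge per score level. Merging the levels between consecutive vertices of the hull gives a link $f$ with $K_{f\circ s}=\bar K_s$. This is the usual *pooling* step of isotonic regression (Fawcett and Niculescu-Mizil, 2007).

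## 3. Target risks, surrogate risks and approximation ratios

### 3.1. Target risks

For real $p\ge1$, define
$$\mathbb T_p(s)=(\mathbb E[\mathsf U'^{\,p}])^{1/p},\qquad \bar{\mathbb T}_p(s)=(\mathbb E[\bar{\mathsf U}^p])^{1/p}\le\mathbb T_p(s).$$
We suppress the dependence on $D$. We have $\mathbb T_1=1-\mathrm{AUC}$. In general, $\mathbb T_p^p$ is the zero-one $p$-norm push risk, with ties broken before the power is taken.

### 3.2. Surrogate risks

A *risk* $\mathbb L$ assigns a value in $[0,\infty]$ to the laws of $\mathsf S$ and $\mathsf S'$. We study two families.

Call $\phi:\mathbb R\to\mathbb R_+$ *admissible* if it is convex and nonincreasing, with $\phi(0)=1$ and $\inf\phi=0$. Its *push risk* is
$$\mathbb L_{\phi,p}(s)=\Big(\mathbb E_{\mathsf S'}\big[(\mathbb E_{\mathsf S}\,\phi(\mathsf S-\mathsf S'))^p\big]\Big)^{1/p}.$$
For $p=1$ this is the standard pairwise risk.

A *convex list risk* has the form
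$$\mathbb L(s)=\inf_{\Phi\in\mathcal P}\ \mathbb E\,\Phi(\mathsf S_1,\dots,\mathsf S_m;\mathsf S_1',\dots,\mathsf S_m').\tag{1}$$
Here $m$ is finite, the scores are independent, and $\mathcal P$ is a nonempty family of convex functions $\mathbb R^{m}\times\mathbb R^m\to\mathbb R_+$.

Usually $\mathcal P$ is a singleton. Averaging over label patterns shows that this covers every nonnegative loss that is convex in the scores of at most $m$ independent labelled examples. Triplet, softmax and structured hinge losses on minibatches are all included. Larger families allow auxiliary parameters, such as thresholds, to be optimised together with $s$.

### 3.3. The approximation ratio

**Definition 2** *The* ratio *$\rho_p(\mathbb L)$ is the infimum of the finite $\rho\geq0$ such that*
$$\limsup_{n\to\infty}\bar{\mathbb T}_p(s_n)\le\rho\,\inf_{s\in\mathcal S}\mathbb T_p(s)$$
*for every problem $D$, every link-closed $\mathcal S$, and every sequence $s_n\in\mathcal S$ with $\mathbb L(s_n)\to\inf_{\mathcal S}\mathbb L$. It is $\infty$ if no such $\rho$ exists.*

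Since $\bar{\mathbb T}_p\le\mathbb T_p$, our lower bounds also hold without passing to the hull.

## 4. Approximation ratios of pairwise and push risks

### 4.1. A two-sided bound

For admissible $\phi$, let
$$\kappa_\phi=\inf_{a>0}\int_0^\infty\phi(a\ln y)\,dy .$$

**Proposition 3** *For any problem, scorer $s$, admissible $\phi$ and real $p\ge1$,*
$$\mathbb L_{\phi,p}(s)\ge(p+1)^{1/p}\,\bar{\mathbb T}_p(s).$$
*If $\kappa_\phi<\infty$, then also*
$$\inf_{\text{links }f}\mathbb L_{\phi,p}(f\circ s)\le\kappa_\phi\,\mathbb T_p(s).$$

The optimal link is in general distribution dependent, and known only implicitly (Menon and Williamson, 2014, Proposition 11). The proof avoids it by replacing each score with a multiple of the logarithm of its rank among the positives.

### 4.2. The exact ratio

Two families of problems show that both bounds are tight. They also drive the results of §5.

The *erasure problem* $E_{a,b}$ lives on $\{0,1,2\}$, with
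$$P=a\delta_1+(1-a)\delta_2,\qquad Q=b\delta_1+(1-b)\delta_0.$$

Fix $p$, a real $z>1$ and an integer $n$. For small $c>0$, the *ladder* $\Lambda_c$ lives on $\{0,\dots,n+1\}$, with
$$P(k)=c(z-1)z^k,\qquad Q(k)=cz^{-pk}\qquad(k\in[n]).$$
The rest of $P$ is at $n+1$, and the rest of $Q$ is at $0$.

For these problems, $\mathbb T_p(D)$ denotes the target risk of the identity scorer, and $\mathbb L^*(D)$ the infimum of $\mathbb L$ over nondecreasing scorers. On the ladder $P(\{0,\dots,k\})\le cz^{k+1}$ for $k\le n$, so
$$\mathbb T_p(E_{a,b})^p=\frac{a^pb}{p+1},\qquad \mathbb T_p(\Lambda_c)^p\le z^pnc^{p+1}.\tag{2}$$

An erasure problem has all its errors in one tie, while a ladder spreads them evenly over many scales. A convex risk overcharges the ladder, and so may select an erasure feature that ranks worse.

**Theorem 4** *For every admissible $\phi$ and real $p\ge1$,*
$$\rho_p(\mathbb L_{\phi,p})=\frac{\kappa_\phi}{(p+1)^{1/p}}.$$
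*Moreover, $\rho_p(\mathbb L_{\phi,p'})=\infty$ for every $p'\ge1$ with $p'\ne p$.*

| Loss | $\phi(v)$ | $\int_0^\infty\phi(a\ln y)\,dy$ | $\kappa_\phi$ | Ratio for $p=1$ |
|---|---|---|---|---|
| Hinge | $(1-v)_+$ | $ae^{1/a}$ | $e$ | $e/2\approx1.359$ |
| Squared hinge | $(1-v)_+^2$ | $2a^2e^{1/a}$ | $e^2/2$ | $e^2/4\approx1.847$ |
| Logistic | $\log_2(1+e^{-v})$ | $\frac{\pi}{\ln2\,\sin(\pi/a)}$ if $a>1$, else $\infty$ | $\pi/\ln2$ | $\pi/\ln4\approx2.266$ |
| Exponential | $e^{-v}$ | $\infty$ | $\infty$ | $\infty$ |

Table 1: Exact constants for common losses.

Every admissible $\phi$ dominates a rescaled hinge $(1-\lambda v)_+$ with $\lambda>0$. Hence $\kappa_\phi\ge e$, and hinge loss is the best admissible loss for every $p$.

### 4.3. Finite samples

The guarantee extends to samples without any bound on the scores or the loss.

**Corollary 5** *Let $\phi$ be admissible, $p\geq1$, and $\rho=\kappa_\phi/(p+1)^{1/p}<\infty$. Let $\mathcal S$ be link-closed, and suppose the sets $\{s>v\}$, for $s\in\mathcal S$ and $v\in\mathbb R$, form a suitably measurable class of VC dimension $d$. Given $n_+$ positives and $n_-$ negatives, minimise the empirical $\mathbb L_{\phi,p}$ over $\mathcal S$ to within $\epsilon$, and pool the result on the sample to obtain $\hat s$. With probability at least $1-\delta$,*
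$$\mathbb T_p(\hat s)\le\rho\inf_{\mathcal S}\mathbb T_p+\epsilon+(1+\rho)\big(\epsilon_++\epsilon_-^{1/p}\big),$$
*where $\epsilon_\pm=C\sqrt{(d+\ln(2/\delta))/n_\pm}$ and $C$ is universal.*

### 4.4. Relation to existing work

Gao and Zhou (2015), Uematsu and Lee (2017), Agarwal (2014) and Menon and Williamson (2014, 2016) give consistency results and regret bounds relative to the Bayes-optimal scorer. Our benchmark is the best scorer in a misspecified class, and the conclusions differ. Exponential loss is AUC-consistent but has infinite ratio, whereas hinge loss is inconsistent but has the best ratio.

For restricted classes, Ertekin and Rudin (2011) relate exponential classification and ranking objectives over linear scorers. Mao et al. (2023) give negative results for equicontinuous classes, and Mao et al. (2024) relate pointwise and pairwise surrogate regrets. Following a ranker by isotonic regression was studied by Menon et al. (2012).

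## 5. Approximation ratios of convex list risks

### 5.1. Lists of bounded length

A loss on a long list sees much more of the ranking than a loss on a pair. One might therefore expect the best ratio to approach one as $m$ grows. Our main result shows otherwise.

**Theorem 6** *Let $\mathbb L$ be any convex list risk, with any finite list length.*

*(i) $\rho_1(\mathbb L)\ge e/2$, with equality for the pairwise hinge risk.*

*(ii) $\rho_p(\mathbb L)=\infty$ for every integer $p\ge2$.*

The proof expands the risk on a ladder according to the numbers $i$ of positives and $j$ of negatives that fall on the levels $[n]$. From any nondecreasing scorer for the ladder, we construct an erasure problem whose surrogate risk is essentially no larger. Apart from the constant term, each term of the expansion has unbounded slack as the ladder lengthens, with one exception: the term $i=j=1$ when $p=1$. That term yields the constant $e$.

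For integer $p\geq2$, the hinge push $\mathbb L^p_{\phi,p}$ is the expectation of $\prod_{i\le p}\phi(\mathsf S_i-\mathsf S')$. This integrand is not convex, although its expectation is convex in $s$. By Theorems 4 and 6, no convex integrand on a list of fixed length can replace it and keep a finite ratio.

### 5.2. Constraints on the whole distribution

The restriction to bounded lists is necessary. Define $\mathbb L_{\mathrm{dom},p}(s)=\mathbb E[(\mathsf S')_+]$ if
$$\int_0^tq_s(u)\,du\ge\frac{t^{p+1}}{p+1}\quad\text{for all }t\in(0,1),\tag{3}$$
and $\mathbb L_{\mathrm{dom},p}(s)=\infty$ otherwise.

**Proposition 7** *For every real $p\ge1$, the risk $\mathbb L_{\mathrm{dom},p}$ is convex in $s$ and has $\rho_p(\mathbb L_{\mathrm{dom},p})=1$.*

### 5.3. Relation to existing work

The closest work is that of Nguyen et al. (2009), who ask which classification losses order all quantisers as zero-one loss does. Hinge loss has this property, so the classification analogue of our ratio is one. Duchi et al. (2018) extend the theory to multiple classes, and Kitagawa et al. (2021) establish a related optimality of hinge loss for constrained classifiers. Our formulation borrows their idea of restricting the representation while leaving the scores free. Theorem 6 shows that their exact equivalence has no counterpart among convex list risks for the AUC.

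Duchi et al. (2013) and Calauzènes et al. (2012) prove that convex surrogates can fail to be calibrated in query-based ranking, even with unrestricted scorers. In our setting consistent convex losses exist, and the obstruction comes from misspecification. Equation 3 is a stochastic dominance constraint in the sense of Dentcheva and Ruszczyński (2003).

## 6. Separating Bayes-equivalent risks

To complete the comparison, we note that pointwise losses fail even without convexity.

**Proposition 8** *Let $\mathbb L(s)=\mathbb E\,\ell_1(\mathsf S)+\mathbb E\,\ell_{-1}(\mathsf S')$ for any measurable $\ell_{\pm1}:\mathbb R\to\mathbb R_+$. Then $\rho_p(\mathbb L)=\infty$ for every real $p\ge1$.*

| Risk | Target $1-\mathrm{AUC}$ | Target $\mathbb T_p$, integer $p\ge2$ |
|---|---|---|
| Any pointwise risk | $\infty$ | $\infty$ |
| Best convex list risk | $e/2$ | $\infty$ |
| Exponential push, matching $p$ | $\infty$ | $\infty$ |
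| Logistic push, matching $p$ | $\pi/\ln4$ | $\pi/((p+1)^{1/p}\ln2)$ |
| Hinge push, matching $p$ | $e/2$ | $e/(p+1)^{1/p}$ |
| Dominance-constrained risk | $1$ | $1$ |

Table 2: Approximation ratios over link-closed classes.

Pointwise and pairwise logistic regression have the same Bayes-optimal scorers up to translation, but only the latter has a finite ratio. The exponent of the push also has a precise role: $\mathbb L_{\phi,p}$ can approximate $\mathbb T_p$, and no other member of the target family. The exponential push, which is the case known to reduce to a pointwise risk, has no such guarantee.

Two qualifications apply. Link-closed classes are generally not convex, so our results concern the quality of minimisers and not the cost of finding them. Also, the hard problems have small target risk, so Theorem 6 does not exclude additive guarantees that improve with the list length.

## 7. Conclusion

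Over link-closed classes, the pairwise hinge loss has the best ratio for the AUC among all convex list risks, namely $e/2$. For the zero-one push with integer $p\ge2$, every convex list risk has infinite ratio, while the hinge and logistic push risks have finite ratios that we determined exactly. Whether Theorem 6(ii) extends to non-integer $p>1$ remains open.

## References

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 15, 2014.

C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In *NIPS*, 2012.

D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14, 2003.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

J. Duchi, L. Mackey, and M. Jordan. The asymptotics of ranking algorithms. *Annals of Statistics*, 41, 2013.

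J. Duchi, K. Khosravi, and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 46, 2018.

Ş. Ertekin and C. Rudin. On equivalence relationships between classification and ranking algorithms. *JMLR*, 12, 2011.

T. Fawcett and A. Niculescu-Mizil. PAV and the ROC convex hull. *Machine Learning*, 68, 2007.

W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. In *IJCAI*, 2015.

T. Kitagawa, S. Sakaguchi, and A. Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021.

H. G. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*, 15, 1953.

A. Mao, M. Mohri, and Y. Zhong. Ranking with abstention. arXiv:2307.02035, 2023.

A. Mao, M. Mohri, and Y. Zhong. Enhanced H-consistency bounds. arXiv:2407.13722, 2024.

A. K. Menon, X. Jiang, S. Vembu, C. Elkan, and L. Ohno-Machado. Predicting accurate probabilities with a ranking loss. In *ICML*, 2012.

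A. K. Menon and R. C. Williamson. Bayes-optimal scorers for bipartite ranking. In *COLT*, 2014.

A. K. Menon and R. C. Williamson. Bipartite ranking: a risk-theoretic perspective. *JMLR*, 17, 2016.

X. Nguyen, M. Wainwright, and M. Jordan. On surrogate loss functions and f-divergences. *Annals of Statistics*, 37, 2009.

M. Norton and S. Uryasev. Maximization of AUC and buffered AUC in binary classification. *Mathematical Programming*, 174, 2019.

C. Rudin. The p-norm push: a simple convex ranking algorithm that concentrates at the top of the list. *JMLR*, 10, 2009.

K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *JASA*, 112, 2017.

## Appendix A. Proofs

Lemmas 9–13 are proved in Appendix B, independently of this appendix.

**Proof [Proposition 3]** The function $F(v)=\mathbb E\,\phi(\mathsf S-v)$ is nondecreasing. Since $\phi\geq0$ and $\phi(v)+\phi(-v)\ge2$,
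$$\int_0^tF(q_s(u))\,du\ge\int_0^t\!\!\int_0^t\phi(q_s(u')-q_s(u))\,du'\,du\ge t^2.$$
This is the counting argument behind Landau's (1953) condition for tournament scores. Jensen's inequality gives $\int_0^tF(q_s(u))^p\,du\ge t^{p+1}$. Lemma 9 with $\psi=F^p/(p+1)$ proves the first claim.

For the second, fix $a,\delta>0$ with $\kappa(a)=\int_0^\infty\phi(a\ln y)\,dy$ finite. Use the link
$$f(v)=a\int_0^1\ln(\delta+r_s(v,\xi))\,d\xi.$$
By convexity of $\phi$ and uniformity of $\mathsf U$,
$$\mathbb E\,\phi(f(\mathsf S)-f(v))\le\int_0^1\!\!\int_0^1\phi\Big(a\ln\frac{\delta+u}{\delta+r_s(v,\xi)}\Big)du\,d\xi\le\kappa(a)\int_0^1(\delta+r_s(v,\xi))\,d\xi.$$
Set $v=\mathsf S'$ and take $p$-norms to get $\mathbb L_{\phi,p}(f\circ s)\le\kappa(a)(\delta+\mathbb T_p(s))$. Let $\delta\to0$ and optimise over $a$. ■

**Proof [Theorem 4]** If $\kappa_\phi<\infty$, then along any minimising sequence Proposition 3 and link-closure give
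$$(p+1)^{1/p}\limsup_n\bar{\mathbb T}_p(s_n)\le\inf_{\mathcal S}\mathbb L_{\phi,p}\le\kappa_\phi\inf_{\mathcal S}\mathbb T_p.$$

For the lower bound, fix $z>1$ and $0<t<\kappa_\phi$. By Lemma 12, choose $n$ such that $A_n(s)\ge t$ for all nondecreasing $s$. On the ladder, discard the levels $0$ and $n+1$ and apply Jensen's inequality:
$$\mathbb L_{\phi,p}(s)^p\ge c^{p+1}\sum_{l\in[n]}\Big(\sum_{k\in[n]}(z-1)z^{k-l}\phi(s_k-s_l)\Big)^p\ge t^pnc^{p+1}.$$
Sending the outer scores to $\pm\infty$ shows $\mathbb L_{\phi,p}^*(E_{a,b})\le ab^{1/p}$. Hence $\mathbb L^*_{\phi,p}(E_{tc,nc})\le\mathbb L^*_{\phi,p}(\Lambda_c)$. By Lemma 10 and Equation 2, $\rho_p\ge t/(z(p+1)^{1/p})$. Let $z\downarrow1$ and $t\uparrow\kappa_\phi$.

Finally, Proposition 3 and the first part of Lemma 10 give the equality $\mathbb L^*_{\phi,p'}(E_{a,b})=ab^{1/p'}$. So $E_{a,1}$ and $E_{1,a^{p'}}$ have the same optimal surrogate risk. Their target risks are in the proportion $a:a^{p'/p}$. If $p'\neq p$, let $a\to0$ and apply Lemma 10 in the appropriate order. ■

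**Proof [Corollary 5]** By link-closure, the sets $\{s\ge v\}$ belong to the same VC class. With probability at least $1-\delta$, the empirical positive and negative measures are within $\epsilon_+$ and $\epsilon_-$ of the true ones on this class (Devroye and Lugosi, 2001, Chapters 2–4).

Replacing $P$ by its empirical version changes $r_s$ by at most $\epsilon_+$ everywhere. It therefore changes $\mathbb T_p$ by at most $\epsilon_+$. The map $v\mapsto\int_0^1r_s(v,\xi)^pd\xi$ is nondecreasing with values in $[0,1]$, so replacing $Q$ then changes $\mathbb T_p^p$ by at most $\epsilon_-$. Thus the true and empirical $\mathbb T_p$ differ by at most $\epsilon_++\epsilon_-^{1/p}$ throughout $\mathcal S$.

By Proposition 3 for the empirical problem, the empirical $\mathbb T_p(\hat s)$ is at most $\epsilon$ plus $\rho$ times the empirical optimum. Combining the two bounds gives the claim. ■

**Proof [Theorem 6]** Theorem 4 gives the ratio of the hinge risk. For the lower bounds, fix an integer $p\ge1$. By adding unused arguments, assume $m\ge\max(p,2)$.

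*Step 1: normalisation.* Symmetrise each $\Phi$ in its first $m$ and in its last $m$ arguments. This leaves the risk unchanged. Subtract a common constant so that the infimum over all $\Phi\in\mathcal P$ and all arguments is zero. By symmetry and convexity, this is also the infimum of the values $\Phi(u,\dots,u;v,\dots,v)$.

Suppose the infimum restricted to $u\ge v$ is positive. Take a separable two-point problem and the class of all scorers. Minimising sequences eventually reverse the two points, and so have $\bar{\mathbb T}_p=(p+1)^{-1/p}$, while the optimum is zero. In this case $\rho_p=\infty$.

We may therefore assume the restricted infimum is zero. Scoring level $0$ by $v$ and all other levels by $u$ then shows that $\mathbb L^*(\Lambda_c)\to0$ as $c\to0$.

*Step 2: parameters.* If $p=1$, fix $z>1$ and $0<t<t'<e$, and choose $\delta\in(0,1/4)$ with $(1-2\delta)t'>t$. By Lemma 12 for hinge loss, choose $B$ such that $A_B\ge t'$ on all nondecreasing sequences. If $p\ge2$, fix any $t>0$, and set $z=2$, $B=1$ and $\delta=1/8$.

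Use the ladder with $n=BN$, where $N$ will be large. Split $[n]$ into $N$ consecutive blocks of length $B$, and let $\tau=z^B$.

*Step 3: expansion.* Fix $\Phi\in\mathcal P$ and a nondecreasing scorer $s$ on the ladder. Let $u=s_{n+1}$ and $v=s_0$. For $y\in\mathbb R^i$ and $y'\in\mathbb R^j$, put
$$\Phi_{ij}(y;y')=\Phi(y,u,\dots,u;\,y',v,\dots,v).$$
Write $\Phi_{ij}[w]$ for its value when all $i+j$ arguments equal $w$.

Let $P_0,Q_0$ be the restrictions of $P,Q$ to $[n]$. Let $I_{ij}$ be the integral of $\Phi_{ij}$, evaluated at the scores, against $P_0^{\otimes i}\otimes Q_0^{\otimes j}$. Define $C$ by $Cc=m(|P_0|+|Q_0|)$, so that $C$ is independent of $c$. On the ladder,
$$\mathbb E\,\Phi\ge(1-Cc)\sum_{i,j}\binom mi\binom mjI_{ij}.\tag{4}$$
For $v\le w\le u$, scoring an erasure problem by $(v,w,u)$ gives
$$\mathbb L^*(E_{a,b})\le\sum_{i,j}\binom mi\binom mja^ib^j\,\Phi_{ij}[w].\tag{5}$$

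*Step 4: one score per block.* If $p\ge2$, let $w_k=s_k$.

If $p=1$, we use the duality that underlies the buffered AUC (Norton and Uryasev, 2019). Let $\mu$ be $P_0\otimes Q_0$ restricted to pairs $(h,l)$ within block $k$. Put $\Delta=s_h-s_l$ and $M=t'Bc^2$. By the choice of $B$,
$$\int(1-\lambda\Delta)_+\,d\mu\ge M\quad\text{for all }\lambda\ge0.$$
In particular $|\mu|\ge M$. Let $\mu_-\le\mu$ consist of mass $M$ on the smallest values of $\Delta$, and let $\Delta_0$ be the largest value it charges.

We claim $\int\Delta\,d\mu_-\le0$. This is clear if $\Delta_0\le0$. Otherwise it follows from
$$M\le\int(1-\Delta/\Delta_0)_+\,d\mu=M-\Delta_0^{-1}\int\Delta\,d\mu_-.$$
On the other hand $\int\Delta\,d\mu\ge0$, because $\mu(h,l)\ge\mu(l,h)$ for $h>l$. So under some mixture of $\mu_-$ and $M\mu/|\mu|$, the two scores have a common mean. Call it $w_k$. This mixture has mass $M$ and is dominated by $\mu$, so Jensen's inequality gives
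$$I_{11}\ge t'Bc^2\sum_{k\in[N]}\Phi_{11}[w_k].\tag{6}$$

For every $p$ we now have $v\le w_1\le\dots\le w_N\le u$, and block $k$ carries a probability vector with mean score $w_k$. Put $c_0=(z-1)/\tau$. Each level of block $k$ has $P$-mass at least $c_0c\tau^k$ and $Q$-mass at least $c_0c\tau^{-pk}$. Thus $P_0$ and $Q_0$ dominate the corresponding multiples of that probability vector. By Jensen's inequality again,
$$I_{ij}\ge(c_0c)^{i+j}\sum_{h\in[N]^i,\ l\in[N]^j}\tau^{|h|-p|l|}\,\Phi_{ij}(w_h;w_l),\tag{7}$$
where $w_h=(w_{h_1},\dots,w_{h_i})$.

*Step 5: choice of erasure problem.* Take $\mathcal M$, $\alpha_k$ and $\beta_k$ from Lemma 13. For $k\in\mathcal M$, set
$$a_k=c\,\tau^kN^{\alpha_k},\qquad b_k=tBc\,\tau^{-pk}N^{\beta_k}.$$
Then $a_k^pb_k=tnc^{p+1}$. We claim that for all large $N$, uniformly in $c$, $\Phi$ and $s$,
$$\frac1{|\mathcal M|}\sum_{k\in\mathcal M}a_k^ib_k^j\,\Phi_{ij}[w_k]\le I_{ij}\qquad(0\le i,j\le m).\tag{8}$$
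For $(i,j)=(0,0)$ this is an equality. For $p=1$ and $(i,j)=(1,1)$ it follows from Equation 6, since $tN\le t'|\mathcal M|$ for large $N$. In every other case, Lemma 13 and Equation 7 bound the left side by $O(N^{-1/(4m)})\,I_{ij}$.

Fix such an $N$, and take $c$ small enough that all possible $a_k,b_k$ are at most one. By Equations 4, 5 and 8, some $k\in\mathcal M$ satisfies
$$(1-Cc)\,\mathbb L^*(E_{a_k,b_k})\le\mathbb E\,\Phi.$$
For given $c$ there are at most $2N$ possible pairs $(a_k,b_k)$, whatever $\Phi$ and $s$ are. The pair with the least $\mathbb L^*$ therefore satisfies $(1-Cc)\mathbb L^*(E_{a,b})\le\mathbb L^*(\Lambda_c)$. Lemma 11 gives
$$\rho_p(\mathbb L)^p\ge\frac{t}{(p+1)z^p}.$$
For $p=1$, let $t\uparrow e$ and $z\downarrow1$. For $p\ge2$, let $t\to\infty$. ■

**Proof [Proposition 7]** Equation 3 forces $\mathsf S\geq0$ almost surely. For such scorers, its left side is the infimum of $\mathbb E[Z(\mathsf X)s(\mathsf X)]$ over $Z:\mathcal X\to[0,1]$ with $\mathbb E Z(\mathsf X)=t$. The constraint is thus an intersection of half-spaces, and the risk is convex.

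Lemma 9 with $\psi(v)=v_+$ gives $\mathbb L_{\mathrm{dom},p}\ge\bar{\mathbb T}_p^p$. Given any $s$, use the link $f(v)=\int_0^1r_s(v,\xi)^pd\xi$. For $Z$ as above, uniformity of $\mathsf U$ gives
$$\mathbb E[Z(\mathsf X)f(\mathsf S)]=\mathbb E[Z(\mathsf X)\mathsf U^p]\ge\frac{t^{p+1}}{p+1}.$$
So $f\circ s$ satisfies Equation 3, and its risk is $\mathbb T_p(s)^p$. Hence $\rho_p\le1$. The class of constant scorers shows $\rho_p\ge1$. ■

**Proof [Proposition 8]** Shift both partial losses to have infimum zero. As in Step 1 of the proof of Theorem 6, we may assume $\mathbb L^*(\Lambda_c)\to0$.

Take $z=2$ and a nondecreasing $s$ on the ladder. Choose $k\in[n]$ minimising $P(k)\ell_1(s_k)+Q(k)\ell_{-1}(s_k)$, and put $(a,b)=(nP(k),nQ(k))$. Scoring $E_{a,b}$ by $(s_0,s_k,s_{n+1})$ gives $(1-Cc)\mathbb L^*(E_{a,b})\le\mathbb L(s)$, where $Cc=P([n])+Q([n])$.

There are only $n$ possible pairs $(a,b)$, and each has $a^pb=n^{p+1}c^{p+1}$. Apply Lemma 11 with $t=n^p$, and let $n\to\infty$. ■

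## Appendix B. Supporting lemmas

**Lemma 9** *Let $\psi:\mathbb R\to[0,\infty]$ be nondecreasing, with $\int_0^t\psi(q_s(u))\,du\ge t^{p+1}/(p+1)$ for all $t\in(0,1)$. Then $\mathbb E\,\psi(\mathsf S')\ge\bar{\mathbb T}_p(s)^p$.*

**Proof** Let $G=\psi\circ q_s$ on $(0,1)$, with $G(0)=0$ and $G(1)=G(1-)$. If $0<u\le\mathsf U'$, then $q_s(u)\le\mathsf S'$. Hence $\psi(\mathsf S')\ge G(\mathsf U')$. Since $G$ is nondecreasing and $\bar K_s\ge K_s$, we have $\mathbb E\,G(\mathsf U')\ge\mathbb E\,G(\bar{\mathsf U})$.

The density of $\bar{\mathsf U}$ on $(0,1)$ is nonincreasing, so it is a nonnegative mixture of indicators of intervals $(0,t)$. The hypothesis therefore gives $\mathbb E\,G(\bar{\mathsf U})\ge\mathbb E[\bar{\mathsf U}^p]$. ■

**Lemma 10** *Let $E$ be an erasure problem with $a,b>0$. Every nondecreasing scorer on $E$ has $\bar{\mathbb T}_p\ge\mathbb T_p(E)$. If $D$ is a ladder or another such erasure problem, and $\mathbb L^*(E)\le\mathbb L^*(D)$, then $\rho_p(\mathbb L)\ge\mathbb T_p(E)/\mathbb T_p(D)$.*

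**Proof** The identity scorer on $E$ has the concave curve $K(t)=1-b+b\min(t/a,1)$. Merging levels replaces parts of it by chords. The resulting curve and its concave majorant lie below $K$, which proves the first claim.

For the second, take the product of the two positive distributions and the product of the two negative distributions. Let $\mathcal S$ consist of the nondecreasing functions of either single coordinate. This class is link-closed, and its least target risk is at most $\mathbb T_p(D)$. By hypothesis, it has a minimising sequence that uses only the coordinate of $E$. ■

**Lemma 11** *Fix $p,z,n$ and $t>0$, and suppose $\mathbb L^*(\Lambda_c)\to0$ as $c\to0$. Suppose there is $C\geq0$ such that for each small $c$, some erasure problem satisfies*
$$a^pb=tnc^{p+1},\qquad(1-Cc)\,\mathbb L^*(E_{a,b})\le\mathbb L^*(\Lambda_c).$$
*Then $\rho_p(\mathbb L)^p\ge t/((p+1)z^p)$.*

**Proof** If not, choose $\zeta>1$ with $\rho_p^pz^p\zeta^{p+1}<t/(p+1)$. By Equation 2, $\mathbb T_p(E_{a,b})>\rho_p\mathbb T_p(\Lambda_{\zeta c})$. Lemma 10 then forces $\mathbb L^*(E_{a,b})>\mathbb L^*(\Lambda_{\zeta c})$. So for all small $c$,
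$$\mathbb L^*(\Lambda_c)>(1-Cc)\,\mathbb L^*(\Lambda_{\zeta c})\ge0.$$
Iterating, for every $j$,
$$\mathbb L^*(\Lambda_{c\zeta^{-j}})\ge\mathbb L^*(\Lambda_c)\prod_{i\ge1}(1-Cc\zeta^{-i})>0.$$
The right side does not depend on $j$, which contradicts convergence to zero. ■

**Lemma 12** *For admissible $\phi$ and $z>1$, let*
$$A_n(s)=\frac1n\sum_{k,l\in[n]}(z-1)z^{k-l}\phi(s_k-s_l).$$
*Then $\liminf_{n}\inf_{s_1\le\dots\le s_n}A_n(s)\ge\kappa_\phi$.*

**Proof** Suppose that for infinitely many $n$, some nondecreasing $s$ has $A_n(s)\le t<\infty$. There is $\lambda>0$ with $\phi(-v)\ge\lambda v$ for $v\ge0$. The terms $k=l-1$ then give $s_n-s_1\le Cn$, where $C$ depends only on $t,z,\phi$.

Fix an integer $R\geq1$ and $\epsilon\in(0,1/4)$. Define
$$\omega_l=\Big(\min\Big\{1,\frac{l-R}{\epsilon n},\frac{n+1-R-l}{\epsilon n}\Big\}\Big)_+,\qquad W=\sum_l\omega_l\ge(1-2\epsilon)n-O(R).$$
For $|r|\le R$, let $\Delta_r=W^{-1}\sum_l\omega_l(s_{l+r}-s_l)$. For $-R\le r<R$,
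$$\Delta_{r+1}-\Delta_r=W^{-1}\sum_{h=1}^{n-1}\omega_{h-r}(s_{h+1}-s_h).$$
Since $\omega$ is $1/(\epsilon n)$-Lipschitz, this differs from $\Delta_1$ by at most $RC/(\epsilon W)$, which tends to zero. Along a subsequence, therefore, $\Delta_r\to ra$ for all $|r|\le R$ and some $a\in[0,2C]$.

Jensen's inequality gives $A_n(s)\ge(W/n)\sum_{|r|\le R}(z-1)z^r\phi(\Delta_r)$. In the limit,
$$t\ge(1-2\epsilon)\sum_{|r|\le R}(z-1)z^r\phi(ra).$$
Now let $R\to\infty$ and $\epsilon\to0$ along a sequence for which $a$ converges, say to $a^*$. By Fatou's lemma and monotonicity of $\phi$,
$$t\ge\sum_{r\in\mathbb Z}(z^{r+1}-z^r)\phi(ra^*)\ge\int_0^\infty\phi(a^*\log_zy)\,dy.$$
The integral is infinite if $a^*=0$, and is at least $\kappa_\phi$ otherwise. ■

The last lemma supplies the slack in Theorem 6. It holds uniformly over the scores $w$, however irregularly they are spaced.

**Lemma 13** *Fix integers $m\ge p\ge1$ and reals $\tau>1$, $\delta\in(0,1/4)$. Let $\theta=1/(4m)$ and $\mathcal M=\{k\in[N]:\delta N\le k\le(1-\delta)N\}$. For all large $N$ and all $w_1\le\dots\le w_N$, one can choose*
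$$(\alpha_k,\beta_k)\in\Big\{\Big(\frac{1-\theta}p,\ \theta\Big),\ (\theta,\ 1-p\theta)\Big\}\qquad(k\in\mathcal M)$$
*with the following property. Let $0\le i,j\le m$, excluding $(0,0)$, and also excluding $(1,1)$ if $p=1$. For every convex $\Theta:\mathbb R^i\times\mathbb R^j\to\mathbb R_+$ that is symmetric within each group of arguments,*
$$\frac1N\sum_{k\in\mathcal M}\tau^{(i-pj)k}N^{i\alpha_k+j\beta_k}\,\Theta[w_k]\le CN^{-\theta}\sum_{h\in[N]^i,\ l\in[N]^j}\tau^{|h|-p|l|}\,\Theta(w_h;w_l).$$
*Here $\Theta[w]$ is the value with all arguments equal to $w$. The constant $C$ and the threshold on $N$ depend only on $m,p,\tau,\delta$.*

**Proof** The symbol $\gtrsim$ hides positive constants depending only on $m,p,\tau,\delta$. Write $\bar w_h$ for the average of the entries of $w_h$.

A measure $\mu$ of *type* $(i,j)$ is a measure on $[N]^i\times[N]^j$. Call it *feasible* if $\mu(h,l)\le\tau^{|h|-p|l|}$ everywhere. Call it *centred at $w$* if $\bar w_h$ and $\bar w_l$ both have normalised $\mu$-mean $w$, an empty group imposing no condition. We use three facts.

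- If $\mu$ is centred at $w$, then $\int\Theta(w_h;w_l)\,d\mu\ge|\mu|\,\Theta[w]$, by symmetry and convexity.
- Products preserve feasibility, and preserve centring at a common point.
- Given two measures of one type centred on either side of $w$, scale the heavier down to the mass of the lighter. Some mixture of the two is then centred at $w$.

By the first fact, it suffices to find measures $\mu_k$ of type $(i,j)$, centred at $w_k$, such that $\sum_{k\in\mathcal M}\mu_k$ is feasible and
$$|\mu_k|\gtrsim\tau^{(i-pj)k}N^{i\alpha_k+j\beta_k-1+\theta}.\tag{9}$$

*Step 1: balanced types.* For each $k\in\mathcal M$ we construct feasible measures centred at $w_k$:

- if $p=1$, a measure $\nu_k$ of type $(1,1)$ with mass $\gtrsim N$, and a measure $\nu_k'$ of type $(2,2)$ with mass $\gtrsim N^3$;
- if $p\ge2$, a measure $\nu_k$ of type $(p,1)$ with mass $\gtrsim N^{5/4}$.

It is enough to construct such a measure, centred at some point, on each of the index intervals $[1,k]$ and $[k,N]$. The two centres lie on either side of $w_k$, so we can then mix. Relabel either interval as $[n]$, where $n\gtrsim N$. For these types, translating the indices does not affect feasibility.

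If $p=1$, use counting measure on the pairs $(l;l)$, and on the quadruples $(h_1,h_2;l_1,l_2)$ with $h_1+h_2=l_1+l_2$. Both are invariant under exchanging the two groups, and so are centred.

If $p\ge2$, let $R=\lfloor n^{1/4}\rfloor$ and $\omega_l=n^{-1}(\min\{l-R,\,n+1-R-l\})_+$. For each $r\in[R]$, put mass $\omega_l$ on the tuple $(l-r,\,l+r,\,l,\dots,l;\ l)$. This measure is feasible and has mass $\gtrsim nR$. Its imbalance, meaning the integral of the positive average minus the negative score, is
$$\frac1p\sum_{r=1}^R\sum_l\omega_l(w_{l+r}+w_{l-r}-2w_l)=\frac1p\sum_{r=1}^R\sum_{h=1}^{n-1}(w_{h+1}-w_h)\sum_{q=0}^{r-1}(\omega_{h-q}-\omega_{h-q+r}).$$
Since $\omega$ is $1/n$-Lipschitz, this is at most $(R^3/n)(w_n-w_1)$ in absolute value.

The counting measures on $(l+1,\dots,l+1;\,l)$ and on $(l,\dots,l;\,l+1)$, for $l<n$, have imbalances $\pm(w_n-w_1)$. Adding at most $R^3/n$ times one of them cancels the imbalance. These tuples have not yet been used, and $R^3/n\le\tau^{-p}$ for large $N$, so feasibility is preserved.

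*Step 2: one-sided types.* For $k\in\mathcal M$ and $d\in[m]$, consider the tuples $h\in[N]^d$ with $|h|=dk$. Let $G_{k,d}$ count those with $\bar w_h\le w_k$, and let $H_{k,d}$ count those with $\bar w_h\ge w_k$. Both counts are at least one, because of $(k,\dots,k)$.

Put mass $\tau^{dk}$ on each tuple of the first kind, and mix with a point mass at $(N,\dots,N)$. This gives a measure $\sigma^+_{k,d}$ of type $(d,0)$, centred at $w_k$, with mass $G_{k,d}\tau^{dk}$. Tuples of the second kind, mixed with $(1,\dots,1)$, similarly give $\sigma^-_{k,d}$ of type $(0,d)$, centred at $w_k$, with mass $H_{k,d}\tau^{-pdk}$.

Different values of $k$ share only the extreme tuples. For large $N$, the total masses placed on these are at most
$$N^{d+1}\tau^{d(1-\delta)N}\le\tau^{dN}\qquad\text{and}\qquad N^{d+1}\tau^{-pd\delta N}\le\tau^{-pd}.$$
Hence $\sum_k\sigma^+_{k,d}$ and $\sum_k\sigma^-_{k,d}$ are feasible.

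*Step 3: a dichotomy.* For each $k\in\mathcal M$, at least one of the following holds:
$$\text{(a) }G_{k,d}\gtrsim N^{d-1}\text{ for all }d\in[m];\qquad\text{(b) }H_{k,d}\gtrsim N^{d-1}\text{ for all }d\in[m].$$
Both bounds are trivial for $d=1$. Take $2\le d,d'\le m$, and now let $R=\lfloor\delta N/(2m^2)\rfloor$. Fill the upper-left $(d-1)\times(d'-1)$ part of a $d\times d'$ matrix with independent uniform integers from $[-R,R]$. Complete the matrix so that all row and column sums vanish, and then add $k$ to every entry. For large $N$ all entries lie in $[N]$.

If the average of $w$ over the entries is at most $w_k$, some column is counted by $G_{k,d}$. Otherwise some row is counted by $H_{k,d'}$.

The first $d-1$ entries of any column are independent, and each takes any given value with probability at most $1/(2R+1)$. The same holds for the first $d'-1$ entries of any row. A union bound gives
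$$1\le\frac{d'\,G_{k,d}}{(2R+1)^{d-1}}+\frac{d\,H_{k,d'}}{(2R+1)^{d'-1}}.$$
So if $G_{k,d}<(2R+1)^{d-1}/(2m)$ for some $d$, then $H_{k,d'}\ge(2R+1)^{d'-1}/(2m)$ for every $d'$. This proves the dichotomy.

*Step 4: assembly.* Choose $(\alpha_k,\beta_k)=((1-\theta)/p,\theta)$ if (a) holds, and $(\theta,1-p\theta)$ otherwise. In both cases $p\alpha_k+\beta_k=1$. Write
$$(i,j)=g\,(p,1)+(d,d')$$
in nonnegative integers with $g$ maximal. Then $d'=0$ or $d<p$.

Suppose first that $(d,d')=(0,0)$. If $p\ge2$, take $\mu_k=N^{-1}\nu_k^{\otimes g}$. If $p=1$, then $g\ge2$, and we take $\mu_k=N^{-1}\nu_k'\otimes\nu_k^{\otimes(g-2)}$. The factor $N^{-1}$ makes the sum over $k$ feasible. The mass is $\gtrsim N^{g-1+1/4}$, which gives Equation 9.

Otherwise take $\mu_k=\sigma^+_{k,d}\otimes\sigma^-_{k,d'}\otimes\nu_k^{\otimes g}$, omitting empty factors and setting $G_{k,0}=H_{k,0}=1$. Every factor is feasible, and at least one remains feasible when summed over $k$. Hence $\sum_k\mu_k$ is feasible. Since $|\nu_k|\gtrsim N$, Equation 9 reduces to
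$$N\,G_{k,d}H_{k,d'}\gtrsim N^{\chi},\qquad\chi=d\alpha_k+d'\beta_k+\theta.$$
We check this case by case, using $(m+1)\theta\le1/2$.

Under (a), the left side is $\gtrsim N^{\max(d,1)}$.

- If $d=0$, then $\chi\le(m+1)\theta\le1$.
- If $d\ge1$ and $d'=0$, then $\chi\le d(1-\theta)+\theta\le d$.
- If $d,d'\ge1$, then $p\ge2$, and so $\chi\le d/2+1/2\le d$.

If (a) fails, then (b) holds and the left side is $\gtrsim N^{\max(d',1)}$.

- If $d'=0$, then $\chi=(d+1)\theta\le1$.
- If $d'\ge1$, then $d+1\le p$, and so $\chi=d'+\theta(d+1-pd')\le d'$.

This establishes Equation 9 in every case. ■
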